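# Instability Windows and Worst-Case Poles of Subharmonic Oscillation in Buck Converters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buck converter can oscillate subharmonically over a window of values of a compensator pole. This paper bounds the number of such windows and locates the worst case when several poles vary. The results concern the exact period-doubling index (the L-plot) of a trailing-edge loop at a fixed duty cycle $D$. The open-loop poles are assumed to lie in the closed left half-plane and to ring at no more than a quarter of the switching frequency.

An all-pole loop of any order has at most one window. If the loop gain is multiplied by an RC impedance of any order, such as a PI compensator, there is at most one window for $D\le 1/2$. For every $D>1/2$ there are at most two, and two occur. With $q$ arbitrary zeros, the number of windows has a bound linear in $q$ and independent of the number of poles, and linear growth occurs for $D>1/2$. For a strictly proper fixed part in either one-window class, period doubling is excluded on a whole box of uncertain real poles and delay exactly when it is excluded on one explicit curve. This gives the exact period-doubling gain limit for an integrator with $N$ real poles. Taken over all duty cycles, the limit falls from the known value $1/\pi$ at $N=1$ to $1/(3\pi)$ as $N\to\infty$.

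## I. Introduction

Subharmonic oscillation sets in when a sampled-data pole passes through $-1$. For the buck converter, Fang [1] wrote the exact condition for this event as $\mathcal L=1$, where $\mathcal L=\mathcal F[T]$ is the "F-transform" of the loop gain $T(s)$. The condition accounts for a phenomenon reported in [2]: as a compensator pole $\omega_p$ is raised, the converter can lose stability and then regain it.

What is known about this window comes from loops of low order. For $T=K\omega_s/(s(1+s/\omega_p))$, called case $\mathcal C_5$, the window is plotted and its edges are estimated in [1], where it is also found that $K<1/\pi$ excludes it. A truncated harmonic sum in [3] suggests that $\mathcal L$ has a single hump as a function of $\omega_p$. The same window is found in boost converters in [4]. No bound on the number of windows seems to have been proved. Moreover, a real loop has several poles and a delay, all with tolerances.

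Four questions arise.

1) Is the window *unique*, whatever the order of the loop?

2) If there can be more windows, what causes them, and how many can there be?

3) When several poles are uncertain, the window makes a check of the corners useless. Where is the *worst case*?

4) What replaces $K<1/\pi$ when the loop has $N$ poles?

The method is to insert a fictitious delay in the loop and count the peaks of $\mathcal L$ as a function of that delay. The tools are classical: variation diminishing on the circle [6] and Laguerre's rule of signs [7]. The step from one sign change to equal parameters follows an idea used for extremal probabilities of quadratic forms [8]. For *linear* cascades, equal time constants are the worst case in the secant criterion [9], and gain margins of uncertain cascades are studied in [10]. Linear stability is decided one frequency at a time, whereas $\mathcal L$ is a signed sum over infinitely many harmonics.

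As in [1], the subject is the $-1$ boundary of the periodic orbit. For loops of high order, $\mathcal L<1$ does not exclude other instabilities. Section III gives a class in which it does.

Section II recalls the F-transform, and Section III relates it to stability. Section IV introduces the delay plot. Sections V and VI count the windows. Sections VII and VIII treat the worst-case poles and the gain limit, and Section IX summarizes.

## II. Brief Review of the F-Transform

Time is measured in switching periods, so $\omega_s=2\pi$, and the ramp is $h(t)=t \bmod 1$. Let $T(s)=C(sI-A)^{-1}B$ be a minimal realization with no pole at $j\pi n$ for integers $n\neq0$. The loop is

$$\dot x=Ax+B(u-D),\qquad y=v_r-Cx .$$

The switch state $u$ is set to 1 at integer times. It is reset to 0 for the rest of the period when $y$ first meets $h$. The duty cycle $D\in(0,1)$ is held fixed while the poles vary, as in the L-plots of [1].

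Let $w(t)$ be the zero-mean periodic response of $T$ to $u-D$, where $u$ is the square wave of duty cycle $D$. With $v_r=D+w(D)$, this response is an orbit of the converter with transversal switching if

$$t+w(t)<D+w(D)\quad(0\le t<D),\qquad \sigma:=1+\dot w(D^-)>0 .$$

Such an orbit is called *regular*.

The F-transform of [1], which rests on the harmonic balance of [5], can be written as

$$\mathcal L=\mathcal F[T]=\sum_{n\ne0}c_nT(j\pi n),\qquad c_n=\begin{cases}-1,& n\text{ odd},\\ 1-e^{j\pi nD},& n\text{ even},\end{cases}\tag{1}$$

with symmetric partial sums. Its building block is

$$\psi(b):=\mathcal F\Big[\frac1{s+b}\Big]=\frac{2-e^{b(1-D)}-e^{-bD}}{2\sinh b}.\tag{2}$$

In the notation of [1], $\alpha(D,p)=2\pi\psi(2\pi p)$ and $\alpha_0(D)=2\pi\psi(0)$. One has

$$\psi(0)=D-\tfrac12,\qquad -\psi'(0)=\mathcal F[1/s^2]=\tfrac14(2D^2-2D+1)>0,$$

and $\psi(b)=O(e^{-bD})$ as $b\to\infty$.

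The numerator in (2) is strictly concave, vanishes at $b=0$ with slope $2D-1$, and tends to $-\infty$. Hence, if $D\le1/2$, then $\psi(b)<0$ for all $b>0$. If $D>1/2$, there is $b_D>0$ such that $\psi>0$ on $[0,b_D)$ and $\psi<0$ on $(b_D,\infty)$.

## III. The Stable Side of the Critical Condition

Let $g$ be the impulse response of $T$, and let $\hat g(z)=\sum_{n\ge1}g(n)z^{-n}$, continued as a rational function. The sampled-data matrix of a regular orbit is $\Phi=e^{A(1-D)}(I-BC/\sigma)e^{AD}$. It satisfies [3, Secs. 3 and 4]

$$\det(zI-\Phi)=\det(zI-e^A)\,\frac{\sigma+\hat g(z)}{\sigma},\qquad \sigma+\hat g(-1)=1-\mathcal L .\tag{3}$$

The first identity is the rank-one determinant formula. To check the second, take $T=1/(s+b)$. Then

$$\dot w(t)=\frac{e^{-bD}-e^{-b}}{1-e^{-b}}\,e^{b(D-t)}\quad(0<t<D),\qquad \hat g(z)=\frac{e^{-b}}{z-e^{-b}},\tag{4}$$

so $\dot w(D^-)+\hat g(-1)=-\psi(b)$. Partial fractions and differentiation in $b$ give the general case.

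**Proposition 1.** *(a) A regular orbit with $\mathcal L>1$ has a real sampled-data pole below $-1$.*

*(b) Let $T$ be a positive combination of terms $1/(s+a)$ and $1/((s+a)(s+b))$ with $a,b\ge0$, and not a multiple of $1/s^2$. Then the orbit is regular for every $D$, and it is locally exponentially stable if and only if $\mathcal L<1$.*

*Proof.* (a) Pairing conjugate eigenvalues gives $\det(I+e^A)>0$. By (3), $\det(I+\Phi)<0$, so $\det(\lambda I+\Phi)=0$ for some $\lambda>1$.

(b) We first show that each term has $w(t)\le w(D)$ on $[0,D]$. For $1/(s+b)$ the response $w_b$ increases there by (4), with total rise

$$R(b)=\frac{2}{b\coth(bD/2)+b\coth(b(1-D)/2)} .$$

This is a decreasing function of $b$. For a second-order term with $a\ne b$, it follows that

$$w(D)-w(0)=\frac{R(b)-R(a)}{a-b}\ge0 .$$

Also $(e^{at}\dot w)'=e^{at}\dot w_b>0$ on $(0,D)$, so $w$ has no interior maximum. Its maximum on $[0,D]$ is thus at $D$. The case $a=b$ follows by continuity. Adding the terms shows that the orbit is regular, with $\sigma\ge1$.

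Each term contributes to $\hat g$ a positive multiple of $1/H(z)$, where

$$H(z)=\frac{(z-\xi)(z-\eta)}{z},\qquad \xi=e^{-a},\quad \eta\in\{0,e^{-b}\} .$$

Since $\operatorname{Im}H=(1-\xi\eta/|z|^2)\operatorname{Im}z$, and some term has $\xi\eta<1$, the function $\hat g$ is nonreal at every nonreal $z$ with $|z|\ge1$. For real $z\ge1$ it is positive wherever it is finite. For $z\le-1$ one has $H(z)\le H(-1)<0$, so $\sigma+\hat g(z)\ge1-\mathcal L$. Finally, a zero of $\det(zI-e^A)$ at $z=1$ is cancelled by a pole of $\hat g$ of the same order.

Thus $\mathcal L<1$ puts all eigenvalues of $\Phi$ inside the unit circle. If $\mathcal L\ge1$, then (3) and part (a) give an eigenvalue at or below $-1$. $\square$

## IV. Delay Plots of Typical Loop Gains

### A. Definition

The *delay plot* of $T$ is

$$\Lambda_T(t):=\mathcal F[e^{-st}T(s)]=\sum_{n\ne0}c_nT(j\pi n)e^{-j\pi nt}.\tag{5}$$

It has period 2 and mean zero, and $\Lambda_T(0)=\mathcal L$. We regard it as a function on a circle of length 2. Table I gives the plot for a single pole.

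**Table I. Delay plot of $1/(s+b)$.**

| Arc | $\Lambda(t)$ | Value for $b=0$ |
|---|---|---|
| $I_0=(D-1,D)$ | $\psi(b)\,e^{bt}$ | $D-\frac12$ |
| $I_+=(D,1)$ | $\dfrac{2-e^{-bD}-e^{-b(1+D)}}{2\sinh b}\,e^{bt}$ | $D+\frac12$ |
| $I_-=(1,1+D)$ | $\dfrac{2-e^{b(1-D)}-e^{b(2-D)}}{2\sinh b}\,e^{b(t-2)}$ | $D-\frac32$ |

To verify the table, note that the tabulated function $f$ satisfies $f'=bf$ on each arc and jumps by $+1,-2,+1$ at $D,1,1+D$. Its coefficients $f_n=\frac12\int_0^2fe^{j\pi nt}dt$ therefore satisfy $(b+j\pi n)f_n=c_n$. Also $f_0=0$. For $b\ge0$, the plot is positive and nondecreasing on $I_+$ and negative on $I_-$.

By partial fractions, the delay plot of any strictly proper rational $T$ is an exponential polynomial on each of the three arcs. By (5), it is continuous if $T$ has relative degree at least two, and $C^1$ if the relative degree is at least three. Termwise integration gives

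$$\Lambda_{T/(1+\tau s)}(t)=\int_0^\infty e^{-x}\Lambda_T(t+\tau x)\,dx .\tag{6}$$

In particular, if added poles are sent to infinity, the plot converges to $\Lambda_T$ at each point of continuity.

**Definition.** Let $m\ge1$. A strictly proper loop gain, possibly with a delay, is *$m$-peaked* at $D$ if for every $c>0$ the function $\Lambda_T-c$ changes sign at most $2m$ times around the circle. That is, there are no $2m+2$ points of continuity, in cyclic order, at which it is alternately positive and negative.

It suffices that each set $\{\Lambda_T>c\}$ consist of at most $m$ arcs. The property is preserved by positive scaling and by delay. It also passes to the limit when the plots of rational loop gains converge at all but finitely many points.

### B. Poles Do Not Create Peaks

Call a real polynomial $Q$ *admissible* if its leading coefficient is positive and its roots satisfy

$$\operatorname{Re}s\le0,\qquad |\operatorname{Im}s|\le\omega_s/4 .$$

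This allows integrators, real poles of any speed, and $LC$ resonances up to a quarter of the switching frequency.

**Lemma 1.** *If a rational $T$ is $m$-peaked and $Q$ is admissible, then $T/Q$ is $m$-peaked.*

*Proof.* It suffices to treat one linear or quadratic factor. First let $Q(0)=1$, and put $f=\Lambda_T-c$ and $v=\Lambda_{T/Q}-c$. By (5), $Q(-d/dt)\,v=f$ on the three arcs.

Suppose that $v$ alternates in sign at $2m+2$ points. These points lie in distinct arcs $J=(t_1,t_1+l)$, with $l<2$, on which $v\ne0$ and at whose ends $v=0$.

If $Q=1+\tau s$, then

$$\int_Jf=\int_J(v-\tau v')=\int_Jv .$$

So $f$ takes the sign of $v$ on part of each $J$.

If $Q=((s+\gamma)^2+\beta^2)/(\gamma^2+\beta^2)$ with $0<\beta\le\pi/2$, use the positive weight $\chi(t)=e^{-\gamma t}\sin(\pi(t-t_1)/l)$ on $J$. Since $v$ is $C^1$, two integrations by parts give

$$(\gamma^2+\beta^2)\int_Jf\chi=\Big(\beta^2-\frac{\pi^2}{l^2}\Big)\int_Jv\chi .$$

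The factor on the right is negative because $l<2$. So $f$ takes the sign opposite to $v$ on part of each $J$.

In both cases $f$ alternates at $2m+2$ points, a contradiction. For $Q=s$, use $\tau T/(1+\tau s)\to T/s$ as $\tau\to\infty$. The plots converge uniformly by (5). $\square$

### C. Four Classes of Loop Gains

An *RC impedance* is a function

$$Z(s)=\kappa+\sum_i\frac{r_i}{s+b_i},\qquad \kappa\ge0,\quad r_i>0,\quad b_i\ge0 .$$

PI compensators and lag networks are examples.

**Lemma 2.** *Let $T_0$ be strictly proper, $Q$ admissible, and $k>0$.*

*(a) $T_0=k/Q$ is 1-peaked.*

*(b) $T_0=Z/Q$, with $Z$ an RC impedance, is 1-peaked if $D\le1/2$ and 2-peaked if $D>1/2$.*

*(c) $T_0=P/Q$, with $P$ any real polynomial of degree $q$, is $(\lfloor3q/2\rfloor+3)$-peaked.*

*(d) Let $T_0=k(1/s+\mu/s^2+\rho(s))$ be rational, with $|\rho(j\omega)|\le E/\omega^3$ for $\omega\ge\pi$. If $E\le|\mu|\le\frac12-D$, then $T_0$ is 1-peaked.*

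*Proof.* (a) By Table I, the positive part of the plot of $1/(1+\epsilon s)$ is nondecreasing on $(D-1,1)$ and zero on $I_-$. So this loop gain is 1-peaked. Divide by $Q$, apply Lemma 1, and let $\epsilon\to0$.

(b) First let $\kappa=0$. Then $\Lambda_Z$ is nondecreasing on $I_+$ and negative on $I_-$. On $I_0$ it equals $\sum_ir_i\psi(b_i)e^{b_it}$. If $D\le1/2$, this sum is nonpositive, so $Z$ is 1-peaked.

If $D>1/2$, every term of

$$e^{-b_Dt}\Lambda_Z'(t)=\sum_ir_ib_i\psi(b_i)e^{(b_i-b_D)t}$$

is nonincreasing, because $\psi(b_i)$ has the sign of $b_D-b_i$. So $\Lambda_Z'$ can change sign on $I_0$ only from positive to negative. The set $\{\Lambda_Z>c\}$ then has at most one arc in $I_0$ and one in $I_+$.

Lemma 1 transfers these counts to $Z/Q$. If $\kappa>0$, replace $\kappa$ by $\kappa/(1+\epsilon s)$ and let $\epsilon\to0$.

(c) On each arc, the plot of $P/(1+\epsilon s)^{q+1}$ is $e^{t/\epsilon}$ times a polynomial of degree at most $q$. By Rolle's theorem it takes the value $c>0$ at most $q+1$ times there. Including the three jumps gives at most $3q+6$ sign changes. Divide by $Q$ and let $\epsilon\to0$.

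(d) One has

$$\sum_{n\ne0}\frac{|c_n|}{(\pi n)^2}\le\frac14+\frac16=\frac5{12}.$$

Hence, on $I_0\cup I_-$,

$$\Lambda_{T_0}/k\le D-\tfrac12+\tfrac5{12}\big(|\mu|+E/\pi\big)\le0 .$$

On $I_+$ one has $\Lambda_{T_0}'/k=-\mu(D+\frac12)+\Lambda_\rho'$, and $|\Lambda_\rho'|\le5E/12\le|\mu|/2$. So the plot is monotone on $I_+$. $\square$

## V. Upper Bounds on the Number of Windows

Consider

$$T(s)=\frac{T_0(s)}{1+s/a},\qquad a=\omega_p\in(0,\infty),\tag{7}$$

with $T_0$ fixed. A *window* is a maximal interval of $a$ on which $\mathcal L>1$. It may extend to infinity.

**Theorem 1.** *If $T_0$ is strictly proper and $m$-peaked, then (7) has at most $m$ windows. For proper $T_0$ with admissible $Q$, the number of windows is at most*

- *one, if $T_0=k/Q$ with $k>0$;*
- *one for $D\le1/2$ and two for $D>1/2$, if $T_0=Z/Q$ with $Z$ an RC impedance;*
- *$\lfloor3q/2\rfloor+3$, if $T_0=P/Q$ with $\deg P=q$.*

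*Proof.* By (6) and periodicity, for any $c>0$,

$$\mathcal L(a)-c=\frac{a}{1-e^{-2a}}\,W(a),\qquad W(a):=\int_0^2e^{-at}\big(\Lambda_{T_0}(t)-c\big)\,dt .\tag{8}$$

Laguerre's rule [7] states that $W$ has no more real zeros, counted with multiplicity, than $\Lambda_{T_0}-c$ has sign changes on $(0,2)$. Indeed, if $t_1$ is a point of sign change, differentiating $e^{at_1}W(a)$ multiplies the integrand by $t_1-t$ and removes that change. Induction and Rolle's theorem give the rule.

So $W$ has at most $2m$ zeros. The plot has mean zero, so $W(0)=-2c<0$. Take $c=1$. Every window has a zero of $W$ as its left end, and all but the last have one as their right end. An end shared by two windows is a multiple zero. Thus $m+1$ windows would require $2m+1$ zeros, which proves the first statement.

Lemma 2 now gives the three bounds for strictly proper $T_0$. If $T_0$ is only proper, then $T_0/(1+\epsilon s)$ is strictly proper and in the same class. Its L-plot converges pointwise to $\mathcal L(a)$ as $\epsilon\to0$.

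Suppose $\mathcal L$ had $m+1$ windows. Then $\mathcal L-c$ would have strict signs $+,-,\dots,+$ at $2m+1$ points, for some $c$ slightly above 1. These signs would persist for small $\epsilon$, contradicting the bound for $T_0/(c(1+\epsilon s))$. $\square$

Cases $\mathcal C_3$ and $\mathcal C_5$ of [1] belong to the first class. Cases $\mathcal C_8$ and $\mathcal C_9$ belong to the second, with $Z=1/\omega_z+1/s$.

**Example 1.** (*The windows found in [1] are the only ones.*) Examples 2 and 4 of [1] sweep $\omega_p$ over a limited range. The first uses average current mode control (ACMC) with a type-II compensator, and the second uses voltage mode control with a type-III compensator. With no high-frequency approximation, both have

$$T_0=k\,\frac{s^2+n_1s+n_0}{s(s^2+d_1s+d_0)} .$$

In Lemma 2(d), this gives

$$\mu=n_1-d_1,\qquad \rho=\frac{(n_0-d_0-\mu d_1)s-\mu d_0}{s^2(s^2+d_1s+d_0)},$$

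and one may take

$$E=\frac{|n_0-d_0-\mu d_1|+|\mu|d_0/\pi}{1-d_0/\pi^2}.$$

The component values in [1] give the following normalized numbers.

| | $n_1$ | $n_0$ | $d_1$ | $d_0$ | $E$ | $\mu$ | $\frac12-D$ |
|---|---|---|---|---|---|---|---|
| Type II | 0.1647 | 0.0058 | 0.0601 | 0.0224 | $<0.03$ | 0.105 | 0.143 |
| Type III | 0.1675 | 0.0062 | 0.0266 | 0.0123 | $<0.02$ | 0.141 | 0.294 |

Both loops are 1-peaked. At these duty cycles, neither has a second window for any positive gain. $\square$

## VI. Converters with Several Windows

**Theorem 2.** *Let $1/2<D<1$.*

*(a) Some first-order RC impedance $T_0$ gives two bounded windows.*

*(b) The type-II ACMC loop $T_0=k(s+\omega_z)/s^2$ (case $\mathcal C_9$) has two windows for every sufficiently small $\omega_z>0$ and an interval of gains $k$.*

*(c) For each $q\ge1$, some $T_0$ with $q$ negative real zeros, $q$ negative real poles and an integrator gives at least $\lfloor q/2\rfloor+1$ windows.*

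*In each case the windows constructed contain regular unstable orbits, and they are separated by values of $\omega_p$ with locally exponentially stable orbits.*

*Proof.* Partial fractions give

$$\mathcal F\Big[\frac1{(s+b)(1+s/a)}\Big]=\frac{a}{a-b}\big(\psi(b)-\psi(a)\big).\tag{9}$$

(a) Fix $0<b<a_1<b_D<a_2$, and let $T_0=k(\kappa+1/(s+b))$. Then $\mathcal L=k\ell(a)$, where

$$\ell(a)=\kappa a\psi(a)+\frac a{a-b}\big(\psi(b)-\psi(a)\big).\tag{10}$$

Choose $\kappa$ so large that $\ell(a_1)>2\psi(b)$ and $\ell(a_2)<0$. As $a\to\infty$,

$$\ell(a)=\psi(b)(1+b/a)+O(a^{-2}).$$

So some $a_3>a_2$ has $\psi(b)<\ell(a_3)<2\psi(b)$. Take $\psi(b)<1/k<\ell(a_3)$. The signs of $\mathcal L-1$ at $0,a_1,a_2,a_3,\infty$ are then $-,+,-,+,-$. Proposition 1(b) applies for every $a$.

(b) Here

$$\frac Tk=\frac{\omega_z}{s^2}+\frac{a-\omega_z}{s(s+a)},$$

so Proposition 1(b) applies for $a>\omega_z$. Put $\ell=\mathcal L/k$ and $\ell_\infty=\psi(0)-\omega_z\psi'(0)>0$. Then

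$$\ell(a)-\ell_\infty=-\psi(a)-\frac{\omega_z}{a}\big(\psi(0)-\psi(a)\big).$$

Fix $a_1>b_D$. The right side is positive at $a_1$ when $\omega_z$ is small. It is negative at some larger $a_2$, because $\psi(0)>0$ and $\psi(a)$ decays exponentially. If $\max\{0,\ell(a_2)\}<1/k<\ell_\infty$, the signs of $\mathcal L-1$ at $a_1,a_2,\infty$ are $+,-,+$.

(c) Fix $0=b_0<b_1<\dots<b_q<b_D$. For large $M$, define $r_0,\dots,r_q$ by the partial fraction identity

$$\sum_{i=0}^qr_i\psi(b_i)\frac{a}{a-b_i}=1+M^{-q-1}\prod_{i=1}^q\frac{a-iM}{a-b_i},\tag{11}$$

and let $T_0=\sum_ir_i/(s+b_i)$. As $M\to\infty$, $r_0\to k:=1/\psi(0)$, and the other $r_i$ are nonzero and tend to 0. The zeros of $T_0$ tend to the distinct points $-b_1,\dots,-b_q$, so they are eventually real and negative.

Take $a=(\nu+\frac12)M$ for $\nu=0,\dots,q$. The last term of (11) has sign $(-1)^{q-\nu}$ and exact order $M^{-q-1}$. By (9), $\mathcal L$ differs from the expression in (11) by $O(e^{-DM/2})$. So $\mathcal L-1$ has the same signs, which gives $\lfloor q/2\rfloor+1$ windows.

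At these values of $a$, the response $w$ converges uniformly to the triangular response of $k/s$, and $\dot w\to k(1-D)$ uniformly on $[D/2,D)$. So the orbit is regular for large $M$, and $\sigma\to1+k(1-D)=k/2$. By (3) and (4), the characteristic polynomial tends to

$$z(z+1)\prod_{i=1}^q(z-e^{-b_i}).$$

Stability is therefore decided by the one real root near $-1$. By (3), that root is inside the unit circle exactly when $\mathcal L<1$. $\square$

**Example 2.** (*Two windows in a loop of order two.*) Let $D=3/4$ and

$$T(s)=\frac{9.35\,(2s+3)}{(s+1)(1+s/\omega_p)} .$$

Formula (10) gives the following values.

| $\omega_p$ | 0.1 | 2 | 5 | 12 | $\infty$ |
|---|---|---|---|---|---|
| $\omega_p/\omega_s$ | 0.016 | 0.32 | 0.80 | 1.91 | $\infty$ |
| $\mathcal L$ | 0.57 | 2.27 | 0.38 | 1.03 | 0.97 |

As the pole rises, the converter loses and regains stability twice. By Theorem 1 and Proposition 1, there is no further change. A sweep that stopped at $0.8\omega_s$ would miss the second window. $\square$

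## VII. Worst-Case Poles and Delay

The key fact is a threshold: one more pole raises $\mathcal L$ exactly when it is fast enough.

**Lemma 3.** *Let $T$ be 1-peaked with a continuous delay plot, and let $c=\mathcal F[T]>0$. There is $\tau^*\in[0,\infty)$ such that, for all $\tau>0$,*

$$\operatorname{sign}\Big(\mathcal F\Big[\frac{T}{1+\tau s}\Big]-c\Big)=\operatorname{sign}(\tau^*-\tau).\tag{12}$$

*If $\tau^*>0$, then $\Lambda_T(t)\ge c$ for all small $t>0$.*

*Proof.* The function $\Lambda_T-c$ vanishes at 0 and changes sign at most once on $(0,2)$. Otherwise it would have signs $+,-,+$ or $-,+,-$ at three points of $(0,2)$. Raising the level slightly in the first case, or lowering it in the second, would make these three points and 0 alternate around the circle. This is impossible for a 1-peaked loop gain.

Use (8) with $T$ in place of $T_0$ and $a=1/\tau$. Recall that $W(0)=-2c$. If there is no sign change, then $W<0$ everywhere and $\tau^*=0$. If the sign changes at $t_1$, consider

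$$e^{at_1}W(a)=\int_0^2e^{a(t_1-t)}\big(\Lambda_T(t)-c\big)\,dt .$$

For the pattern $-,+$ this function decreases in $a$, and again $\tau^*=0$. For the pattern $+,-$ it increases strictly to $+\infty$. It then has exactly one zero $a=1/\tau^*$, and $\Lambda_T\ge c$ on $(0,t_1)$. $\square$

Now let $N\ge1$ and

$$T(s)=T_0(s)\,e^{-\theta s}\prod_{i=1}^N\frac1{1+\tau_is},$$

with the parameters in the box

$$0\le\theta^-\le\theta\le\theta^+,\qquad 0<\tau_i^-\le\tau_i\le\tau_i^+ .$$

For a common value $\tau\ge0$, define the clipped time constants

$$\tau_i(\tau)=\min\{\tau_i^+,\max\{\tau_i^-,\tau\}\}.\tag{13}$$

The *test curve* runs from the fastest corner of the box to the slowest. On its first leg, $\tau_i=\tau_i^-$ and $\theta$ rises from $\theta^-$ to $\theta^+$. On its second leg, $\theta=\theta^+$ and $\tau_i=\tau_i(\tau)$, with $\tau$ rising from 0.

**Theorem 3.** *Let $T_0$ be strictly proper and 1-peaked at $D$. Then $\mathcal L<1$ on the whole box if and only if $\mathcal L<1$ on the test curve.*

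*More precisely, at every positive local maximum of $\mathcal L$ on the box, the time constants have the form (13). For every $c_0>0$, the maximum of $\mathcal L$ on each connected component of $\{\mathcal L>c_0\}$ is attained on the test curve.*

*Proof.* By Lemma 1, every $T$ in the box is 1-peaked. The terms of (1) and their $\tau_i$-derivatives are uniformly $O(n^{-2})$. So $\mathcal L$ is continuous on the box, and termwise differentiation gives

$$\tau_i\frac{\partial\mathcal L}{\partial\tau_i}=\mathcal F\Big[\frac{-\tau_is\,T}{1+\tau_is}\Big]=\mathcal F\Big[\frac{T}{1+\tau_is}\Big]-\mathcal F[T].\tag{14}$$

Apply Lemma 3 at a positive local maximum. By (14), $\partial\mathcal L/\partial\tau_i$ has the sign of $\tau^*-\tau_i$, with the *same* $\tau^*$ for all $i$. Maximality forces $\tau_i=\tau_i^+$ when $\tau_i<\tau^*$, and $\tau_i=\tau_i^-$ when $\tau_i>\tau^*$. Hence $\tau_i=\tau_i(\tau^*)$.

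Let $U$ be a component of $\{\mathcal L>c_0\}$. It is relatively open in the box, and $\mathcal L=c_0$ on its relative boundary. So the maximizers of $\mathcal L$ on $U$ form a nonempty compact set. Choose one with the largest $\theta$.

If $\tau^*=0$, this point is on the first leg. If $\tau^*>0$, the last statement of Lemma 3 shows that a small increase of $\theta$ does not lower $\mathcal L$. The choice of the point then forces $\theta=\theta^+$, so it is on the second leg.

Finally, if $\mathcal L\ge1$ somewhere in the box, apply this with $c_0=1/2$ to find such a point on the curve. $\square$

*Remarks:*

(a) The theorem applies to every 1-peaked class in Lemma 2, including the two exact loops of Example 1.

(b) The test curve depends only on the tolerances. It does not depend on $T_0$, the gain, or $D$.

## VIII. Gain Limit with $N$ Poles: Case $\mathcal C_5$ Extended

Consider

$$T(s)=\frac{K\omega_s}{s}\prod_{i=1}^N\frac1{1+s/\omega_i},\qquad K>0,\quad\omega_i>0 .\tag{15}$$

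For equal poles $\omega_i=p\omega_s$, the expansion

$$\frac1{s(1+s/a)^N}=\frac1s-\sum_{i=0}^{N-1}\frac{a^i}{(s+a)^{i+1}}$$

gives the closed form $\mathcal L=K\beta_N(D,p)$, where

$$\beta_N(D,p)=\alpha_0(D)-\sum_{i=0}^{N-1}\frac{(-p)^i}{i!}\frac{\partial^i\alpha}{\partial p^i}(D,p).\tag{16}$$

**Theorem 4.** *For each $D\in(0,1)$ and $N\ge1$, the maximum of $\mathcal L/K$ over all pole positions in (15) exists and is attained only when all $N$ poles coincide. Hence $\mathcal L<1$ for all pole positions if and only if*

$$K<\frac1{M_N(D)},\qquad M_N(D):=\max_{p>0}\beta_N(D,p).$$

*Moreover,*

$$0<M_1(D)<M_2(D)<\cdots,\qquad \lim_{N\to\infty}M_N(D)=\pi(2D+1).\tag{17}$$

*In particular, $\mathcal L<1$ for all orders, pole positions and duty cycles if and only if $K\le1/(3\pi)$.*

*Proof.* Let $S_N$ be the supremum of $\mathcal L/K$ over all pole positions. For $N=1$, $\mathcal L/K=2\pi(\psi(0)-\psi(a))$. This is positive for small $a$, since $\psi'(0)<0$. It exceeds $\alpha_0(D)$ for large $a$, since $\psi(a)<0$. Sending extra poles to infinity then gives

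$$S_N\ge S_1>\max\{0,\alpha_0(D)\}.$$

Apply Theorem 3 to the cubes $\tau_i\in[\epsilon,1/\epsilon]$ with no delay. Their test curves are their diagonals, so $S_N=\sup_p\beta_N$. Now $\beta_N\to0$ as $p\to0$ by (1), and $\beta_N\to\alpha_0(D)$ as $p\to\infty$ by (6). So the supremum is attained. Any maximizer lies inside some cube, so its poles coincide by Theorem 3.

At a maximizer, (14) vanishes. Thus the common time constant equals $\tau^*$. By (12), adding any faster pole strictly raises $\mathcal L$, so $M_{N+1}>M_N$.

Let $X$ be a sum of independent exponential random variables with means $1/\omega_i$. Iterating (6) and using Table I gives

$$\frac{\mathcal L}{2\pi K}=D-\frac12+\Pr(X\bmod2\in I_+)-\Pr(X\bmod 2\in I_-).\tag{18}$$

Since $X$ has a positive density on $(0,\infty)$, the right side is strictly below $D+\frac12$. Take $\omega_i=N/t_0$ with $t_0\in(D,1)$. Then $X\to t_0$ in probability as $N\to\infty$, and the right side tends to $D+\frac12$. This proves (17). Taking the supremum over $D<1$ gives the last statement. $\square$

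**Example 3.** (*A second pole halves the safe gain.*) Take $D=0.357$, as in the ACMC example of [1]. Numerical evaluation of (16) gives $M_1\approx0.93$ at $p\approx0.31$, and $M_2\approx1.8$ at $p\approx0.61$. The gain limit is therefore about $1.08$ with one pole and $0.56$ with two. By (17), it decreases to $1/(1.714\pi)\approx0.19$ as the order grows. $\square$

*Remarks:*

(a) The one-pole rule $K<1/\pi$ of [1] already fails, slightly, for two poles. Let $\omega_1=\omega_2=a$. Then $\Pr(X\le D)\le a^2D^2/2$ and $\Pr(X>1)=(1+a)e^{-a}$. So the right side of (18) is at least

$$D+\tfrac12-\tfrac12a^2D^2-2(1+a)e^{-a}.$$

At $a=10$ and $D=0.01$ this exceeds $0.504$, so $M_2(0.01)>\pi$.

(b) For (15) one has $\dot w\ge-2\pi KD$, because the filter has a nonnegative impulse response. The orbit is thus regular whenever $K<1/(2\pi D)$. This range includes gains above $1/(\pi(2D+1))$, so the limit in (17) is sharp for actual unstable orbits, by Proposition 1(a).

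(c) The maximizers in Theorem 4 form a compact part of the diagonal. For a large cube and $K$ slightly above $1/M_N(D)$, one therefore has $\mathcal L<1$ on the entire boundary of the cube and $\mathcal L>1$ at an interior point. No vertex or edge test in the style of [11] can replace Theorem 3.

## IX. Conclusion

The delay plot reduces questions about pole windows to a count of peaks, and admissible poles do not add peaks. Table II collects the resulting bounds.

**Table II. Windows of $\omega_p$ for $T=T_0/(1+s/\omega_p)$, with $T_0$ proper and $Q$ admissible.**

| Fixed part $T_0$ | $D\le1/2$ | $D>1/2$ |
|---|---|---|
| $k/Q$, $k>0$ | at most 1 | at most 1 |
| $Z/Q$, $Z$ an RC impedance | at most 1 | at most 2, attained |
| $P/Q$, $\deg P=q$ | at most $\lfloor3q/2\rfloor+3$ | same bound; $\lfloor q/2\rfloor+1$ or more can occur |

The four questions of Section I have the following answers.

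1) The window is unique for admissible all-pole loops of any order. It remains unique with an RC factor when $D\le1/2$.

2) With admissible poles, further windows require zeros. Zeros that come from one RC impedance add at most one window, however many they are. A type-II compensator can produce that window at every $D>1/2$.

3) For a 1-peaked fixed part, a positive worst case lies on one curve, along which the poles are as nearly equal as their tolerances allow.

4) The exact period-doubling limit for (15) is $K<1/M_N(D)$. The limit valid for all orders and duty cycles is $1/(3\pi)\approx0.106$. Since $K\omega_s$ is the unity-gain frequency of the integrator, this is close to the customary one tenth of the switching frequency.

Two points remain open. The exact maximum number of windows with $q$ arbitrary zeros is determined here only up to a constant factor, and only for $D>1/2$. It is also not shown that the resonance limit $\omega_s/4$ is the largest possible.
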